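\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{myclaim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newenvironment{claimproof}
{\noindent{\em Proof of Claim.}}{\hfill$\triangleleft$\medskip}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\val}{val}

\title{Inequity Aversion Pricing over Social Networks:\\ A Short Proof of APX-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who prices a good over a social network, must keep the offers to neighbors close to each other, and may leave some customers without an offer. Amanatidis, Fulla, Markakis and Sornat proved that maximizing revenue is APX-hard, even for single value revenue functions and when neighboring offers must be equal. We give a one-page proof of their theorem. It is a single reduction from Independent Set on graphs of maximum degree three, in which each edge is replaced by a star on four nodes. Only the prices $1,2,3$ are needed, so their NP-completeness theorem for three prices follows at the same time. Replacing the star by a path gives APX-hardness when the prices are $1,\dots,k$ and every edge allows a difference of $d$, for any integers $d\geqslant 1$ and $k\geqslant 10d$.
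\end{abstract}

\section{Introduction}

We consider the problem of choosing personal prices for customers who talk to each other. A seller would like to charge every customer her full valuation, but a customer resents paying much more than her friends do. Alon, Mansour and Tennenholtz \cite{AMT13} modeled this \emph{inequity aversion} by bounding the price difference along each edge of a social network. In their model the seller may also withhold the offer from a node. Such a \emph{discontinuity} forfeits one customer and lifts all the constraints that involve her.

The most basic customers are those with a \emph{single value} revenue function: they pay the offered price if they can afford it, and nothing otherwise. The complexity of this case was left open in \cite{AMT13}. Amanatidis, Fulla, Markakis and Sornat \cite{AFMS21} (see also the conference version \cite{AMS16}) settled it by proving that the problem is APX-hard, even if all the allowed differences are $0$. Our purpose is to give a simpler proof of this theorem.
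\medskip

\noindent{\bf Contribution:}
From a graph $G$ with $m$ edges and independence number $\beta(G)$ we build a pricing instance, with values $1,2,3$ and all allowed differences $0$, whose optimal revenue is exactly
\[ 6m+\beta(G). \]
The verification consists of going through the possible prices of one node, and APX-hardness follows by taking $G$ of bounded degree (Theorem \ref{thm:main}).

For comparison, the proof of \cite[Theorem 6.7]{AFMS21} goes from Max Cut to 3-Terminal Cut by the reduction of \cite{DJPSY94}, then to 3-Terminal Node Cut, and then to pricing. It has to inspect the gadget of \cite{DJPSY94} to show that all cuts have linear size. In its last step, the terminals are blown up into large bundles, and the price set depends on the target approximation ratio. None of these steps is needed here.

The same argument yields the other two hardness theorems for the pricing problem in \cite{AFMS21}, which are proved there by separate reductions. NP-completeness for three prices \cite[Theorem 6.10]{AFMS21} is part of Theorem \ref{thm:main}. NP-completeness for allowed differences as large as $k^{1-\varepsilon}$, where $k$ is the highest price \cite[Theorem 6.1]{AFMS21}, follows from Theorem \ref{thm:large}, which gives APX-hardness for differences up to $k/10$. As a warmup, we also condense the analysis of the approximation algorithm of \cite{AFMS21}. The hardness proofs do not depend on that section.
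\medskip

\noindent{\bf Related Work:}
Without discontinuities the problem can be solved in polynomial time \cite{AMT13}. With discontinuities, the hardness results of \cite{AMT13} use revenue functions that are not single value. Flammini, Mauro, Tonelli and Vinci \cite{FMTV20} study inequity aversion in multi-unit markets, where they rule out every constant approximation factor for the revenue under the Unique Games Conjecture.

The closest argument to ours is the NP-hardness proof for three prices in \cite[Section 6.1]{AFMS21}, which composes three reductions. The first subdivides each edge twice, following Poljak \cite{Poljak74}, to obtain a tripartite graph. The second replaces vertices by bundles, so that the three parts are equally profitable in an auxiliary ``strict'' pricing problem. The third attaches leaves to every node, to discourage selling below value. That chain is used there only for NP-hardness, although it too could be started from graphs of bounded degree. We borrow from it both the double subdivision and the idea of attaching leaves. What we add is a choice of values for which two leaves per edge suffice, so that the bundles and both intermediate problems disappear. Paying for each violated edge with one vertex is a standard device, and bounded-degree reductions of this kind are familiar from envy-free pricing \cite{GHKKKM05}.

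\section{Definitions and Preliminaries}\label{sec:defs}

An instance consists of an undirected network $N$, a finite set $P$ of positive integer prices, a value $\val(v)\in P$ for each node $v$, and integers $\alpha(u,v),\alpha(v,u)\geqslant 0$ for each pair of neighbors $u,v$. Unless stated otherwise, $P=\{1,\dots,k\}$.

A \emph{price vector} $\mathbf p$ gives each node an offer $p_v\in P$ or a discontinuity $p_v=\bot$. It is \emph{feasible} if $p_u-p_v\leqslant\alpha(u,v)$ for every ordered pair of neighbors that both receive an offer. Node $v$ pays $R_v(p_v)=p_v$ if $p_v\neq\bot$ and $p_v\leqslant\val(v)$, and pays $R_v(p_v)=0$ otherwise.
\smallskip

\noindent\textbf{Inequity Aversion Pricing:} Maximize the revenue $R(\mathbf p)=\sum_v R_v(p_v)$ over all feasible price vectors $\mathbf p$.
\smallskip

We write $\OPT$ for the maximum. The decision version asks whether $\OPT$ reaches a given integer. It is in NP, with a price vector as the certificate.

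Both of our reductions start from the following standard fact.

\begin{fact}\label{fact:is}
On graphs of maximum degree at most $3$, Maximum Independent Set is APX-hard \cite{AK00}, and its decision version is NP-complete \cite{GJS76}.
\end{fact}

Let $G$ be such a graph, with $n$ vertices and $m$ edges, and let $\beta(G)$ be the size of its largest independent set. Then $m\leqslant 3n/2$, and choosing vertices greedily gives $\beta(G)\geqslant n/4$. Hence
\begin{equation}\label{eq:m}
m\leqslant 6\beta(G).
\end{equation}

\section{Warmup: The Approximation Guarantee in One Step}\label{sec:warmup}

In this section only, the prices are arbitrary positive integers $\pi_1<\dots<\pi_k$, with $k\geqslant2$. The algorithm of \cite{AFMS21} returns the better of two solutions: the best one that offers a common price to all nodes, and the best feasible one with entries in $\{\pi_1,\pi_2,\bot\}$. Let $\ALG$ be its revenue.

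As observed in \cite{AFMS21}, the second solution can be found in polynomial time. For each node $v$ and $i\in\{1,2\}$, take a vertex $(v,i)$ of weight $R_v(\pi_i)$. Join $(v,2)$ to $(v,1)$, and to $(u,1)$ for each neighbor $u$ with $\alpha(v,u)<\pi_2-\pi_1$. The independent sets of this bipartite graph are exactly the feasible vectors in question, and one of maximum weight is obtained from a minimum cut.

The guarantee below is that of \cite[Theorems 4.2 and 5.2]{AFMS21}. It is proved there by an induction that lowers the top price one level at a time. One can lower it all at once.

\begin{theorem}[\cite{AFMS21}]\label{thm:approx}
If $r\geqslant2$ and all values are at most $\pi_r$, then
\[ \OPT\leqslant\Big(1+\sum_{i=3}^{r}\frac{\pi_i-\pi_{i-1}}{\pi_i}\Big)\ALG . \]
For $\pi_i=i$ the factor is $H_r-\frac12$, where $H_r$ is the $r$-th harmonic number.
\end{theorem}

\begin{proof}
Let $n_i$ be the number of nodes of value at least $\pi_i$. The common price $\pi_i$ earns $\pi_i n_i$, so $n_i\leqslant\ALG/\pi_i$. In an optimal vector, lower every offer above $\pi_2$ to $\pi_2$. No difference between offers grows in absolute value or is reversed, so the new vector is feasible, and it earns at most $\ALG$. The payment of a node $v$ drops by at most $\max\{\val(v)-\pi_2,0\}$. Summing over the nodes gives
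$\OPT\leqslant\ALG+\sum_{i=3}^r(\pi_i-\pi_{i-1})\,n_i$,
and the bound follows.
\end{proof}

\section{Hardness with Three Prices}\label{sec:hard}

We now turn to the main theorem. The idea is to place on each edge of a graph a small group of customers who can pay $6$ in total, unless the seller also sells to both endpoints.

\begin{theorem}\label{thm:main}
For every fixed $k\geqslant3$, Inequity Aversion Pricing with single value revenue functions, prices $\{1,\dots,k\}$, and $\alpha=0$ on all edges is APX-hard, and its decision version is NP-complete. This holds even on networks of maximum degree at most $4$.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ be a graph of maximum degree at most $3$ with $m$ edges, and order the endpoints of each edge arbitrarily. The network $N$ contains every vertex of $V$ as a node of value $1$. In place of each edge $(u,v)\in E$, it has a new star with a center $c$ of value $3$ and leaves $\ell_1,\ell_2,\ell_3$ of values $1,2,3$, together with the edges $uc$ and $v\ell_2$ (Figure \ref{fig:star}). All degrees are at most $4$. We set $\alpha=0$ everywhere, so two neighbors that both receive an offer must receive the same one.

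\begin{figure}[ht]
\centering
\begin{tikzpicture}[nd/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[nd,fill=black!12,label=below:{$u$}] (u) at (0,0) {$1$};
\node[nd,label=below:{$c$}] (c) at (2,0) {$3$};
\node[nd,label=below:{$\ell_2$}] (b) at (4,0) {$2$};
\node[nd,fill=black!12,label=below:{$v$}] (v) at (6,0) {$1$};
\node[nd,label=left:{$\ell_1$}] (a) at (1.3,1.3) {$1$};
\node[nd,label=right:{$\ell_3$}] (d) at (2.7,1.3) {$3$};
\draw (u)--(c)--(b)--(v);
\draw (a)--(c)--(d);
\end{tikzpicture}
\caption{The star placed on an edge $(u,v)$. The numbers are the values.}\label{fig:star}
\end{figure}

\begin{myclaim}\label{claim:lower}
If $S$ is independent in $G$, then some feasible price vector has revenue $6m+|S|$.
\end{myclaim}

\begin{claimproof}
Offer $1$ to the nodes of $S$ and put $\bot$ on $V\setminus S$. On the star of an edge $(u,v)$, set
\[
(p_c,\,p_{\ell_1},\,p_{\ell_2},\,p_{\ell_3})=
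\begin{cases}
(\bot,1,2,3) & \text{if } u\in S,\\
(3,\bot,\bot,3) & \text{if } u\notin S.
\end{cases}
\]
In the first case $v\notin S$, so each of the five edges in Figure \ref{fig:star} has a discontinuity at one end. In the second case the only edge without one is $c\ell_3$, whose ends have equal prices. Thus the vector is feasible, and every star pays $6$.
\end{claimproof}

\begin{myclaim}\label{claim:upper}
From any feasible $\mathbf p$ we can compute in polynomial time an independent set $S$ of $G$ with $|S|\geqslant R(\mathbf p)-6m$.
\end{myclaim}

\begin{claimproof}
Let $T=\{v\in V: p_v=1\}$, so that the nodes of $V$ pay $|T|$ in total. If the center of a star receives an offer, then every paying node of the star pays that same price. Counting the nodes that can afford it gives the following bounds.
\[
\begin{array}{l|ccccc}
p_c & \bot & 1 & 2 & 3 & >3\\ \hline
\text{the star pays at most} & 1+2+3 & 4\cdot 1 & 3\cdot 2 & 2\cdot 3 & 0
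\end{array}
\]
So every star pays at most $6$. Suppose now that both $u$ and $v$ are in $T$. Then $p_c,p_{\ell_2}\in\{1,\bot\}$, and the star pays at most $4$ if $p_c=1$, and at most $1+1+3=5$ if $p_c=\bot$. Hence, if $t$ edges of $G$ have both endpoints in $T$,
\[ R(\mathbf p)\leqslant |T|+6m-t. \]
Deleting from $T$ one endpoint of each of these edges leaves an independent set of size at least $|T|-t\geqslant R(\mathbf p)-6m$.
\end{claimproof}

The two claims give $\OPT=6m+\beta(G)$, which proves NP-completeness by Fact \ref{fact:is}. Moreover, $\OPT\leqslant37\beta(G)$ by \eqref{eq:m}. So if $R(\mathbf p)\geqslant(1-\varepsilon)\OPT$, the set of Claim \ref{claim:upper} satisfies
\[ |S|\geqslant\beta(G)-\varepsilon\,\OPT\geqslant(1-37\varepsilon)\,\beta(G). \]
This is a PTAS reduction, and APX-hardness follows from Fact \ref{fact:is}.
\end{proof}

\section{A Generalization to Large Price Differences}\label{sec:large}

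When more prices are available, a path on three nodes can take the place of the star, and it tolerates differences that are a constant fraction of the highest price.

\begin{theorem}\label{thm:large}
For all integers $d\geqslant1$ and $k\geqslant10d$, Inequity Aversion Pricing with single value revenue functions, prices $\{1,\dots,k\}$, and $\alpha=d$ on all edges is APX-hard, and its decision version is NP-complete. This holds even on networks of maximum degree at most $3$.
\end{theorem}

\begin{proof}
Take $G=(V,E)$ as before, and give the nodes of $V$ value $d$. Replace each edge $(u,v)$ by a new path $x,y,z$ with values $3d,6d,10d$, together with the edges $uy$ and $vx$. All degrees are at most $3$.

Given an independent set $S$, offer $d$ to its nodes and put $\bot$ on $V\setminus S$. Set $(p_x,p_y,p_z)=(3d,\bot,10d)$ if $u\in S$, and $(p_x,p_y,p_z)=(\bot,6d,7d)$ otherwise. The only edges with two offers are the edges $yz$ of the second case, where the difference is $d$. So the vector is feasible, and it earns $d(13m+|S|)$.

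Conversely, let $\mathbf p$ be feasible. Replace each offer that exceeds the node's value by $\bot$, which preserves both feasibility and revenue. Let $T$ be the set of nodes of $V$ that still have an offer. They pay at most $d|T|$. A path pays at most
\[
\begin{array}{ll}
3d+10d & \text{if } p_y=\bot,\\
6d+7d & \text{if } p_y\neq\bot \text{ and } p_x=\bot,\\
3d+4d+5d & \text{if } p_y\neq\bot \text{ and } p_x\neq\bot,
\end{array}
\]
and thus at most $13d$. If $u,v\in T$, then any offer to $x$ or $y$ is at most $2d$. The path then pays at most $2d+10d$ if $p_y=\bot$, and at most $2d+2d+3d$ otherwise. Hence $R(\mathbf p)\leqslant d(|T|+13m-t)$, where $t$ is the number of edges of $G$ inside $T$. Deleting one endpoint of each of them gives an independent set $S$ with $|S|\geqslant R(\mathbf p)/d-13m$.

It follows that $\OPT=d(13m+\beta(G))$, which is at most $79d\,\beta(G)$ by \eqref{eq:m}. Therefore $R(\mathbf p)\geqslant(1-\varepsilon)\OPT$ implies $|S|\geqslant(1-79\varepsilon)\beta(G)$, and Fact \ref{fact:is} gives both assertions.
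\end{proof}

For a constant $\varepsilon\in(0,1)$, the choice $d=\lceil k^{1-\varepsilon}\rceil$ satisfies $k\geqslant10d$ for all large $k$. This recovers \cite[Theorem 6.1]{AFMS21}.

\begin{remark}
The reduction in \cite{AFMS21} allows the bounds $\alpha$ to vary from edge to edge, and so does ours. Let them be arbitrary in $\{0,\dots,d\}$. On each path put $a=\alpha(z,y)$ and $\val(z)=9d+a$, and use the prices $(3d,\bot,9d+a)$ or $(\bot,6d,6d+a)$. Both earn $12d+a$. The same cases show that the path never pays more, and that it pays at most $11d+a$ when $u,v\in T$. The proof then goes through with $13dm$ replaced by the sum of the numbers $12d+a$, which is no larger.
\end{remark}

\section*{Concluding remarks}
The APX-hardness of Inequity Aversion Pricing with single value revenue functions comes down to one star on four nodes. Its three prices cannot be reduced to two unless $\mathrm P=\mathrm{NP}$, by the two-price algorithm of \cite{AFMS21} recalled in Section \ref{sec:warmup}. We have not tried to optimize the constants $37$ and $79$. The inapproximability factor that our reductions give does not grow with $k$, so they do not address the question, raised in \cite{AFMS21}, of whether the logarithmic factor in Theorem \ref{thm:approx} can be improved asymptotically.

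\end{document}
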